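\documentclass{article}
\usepackage{times,amsmath,amssymb,latexsym,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Seq}{\mathcal{S}}
\newcommand{\Net}{\mathcal{N}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Tracking Every Sliding Window in a Growing Expert Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A growing ensemble adds a newly fitted model every $\tau$ steps, so choosing one
of its experts amounts to choosing how much history to forget. A training window
that slides forward may pass through every expert, and tracking bounds that count
experts and switches then say little. We determine, up to universal constants,
the minimax regret against all sliding windows, for every horizon, every epoch
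length, and every modulus bounding the variation of losses across the ensemble.
The answer is an $\ell^{4/3}$ norm of the variation over dyadic scales. One
forecaster attains it without knowing the modulus, and another attains it in
polynomial time when the modulus is known. For H\"older variation there is a
transition at exponent $1/2$, where the regret over $n$ rounds and $q$ experts is
of order $\sqrt{n}(\ln q)^{3/4}$. An integral test decides exactly when the size
of the ensemble drops out of the regret.
\end{abstract}

\section{Introduction}

Anyone who forecasts a changing system must decide when old data have stopped
being useful. Shalizi, Jacobs, Klinkner and Clauset \cite{SJKC} proposed leaving
the decision to an online learning algorithm. Every $\tau$ steps they add an
expert whose training data begin later than those of its predecessors, and they
combine the experts by a version of fixed shares \cite{HW}. After $n$ rounds there
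are about $q=n/\tau$ experts. The regret against a sequence of experts with $m$
switches is $O(\sqrt{nm\ln(qn/m)})$.

The experts in this ensemble are ordered. A non-decreasing sequence of them is a
\textbf{sliding window}: it discards data from time to time, and never takes any
back. Using all the data, keeping a window of roughly fixed length, and starting
over after structural breaks are all examples. A sliding window can switch $q-1$
times, which is also the number of switches allowed in the GDP example of
\cite{SJKC}. At $m=q-1$ their bound has order $n\sqrt{(\ln n)/\tau}$, and for a
fixed epoch length it eventually exceeds the trivial bound $n$.

Counting takes no notice of the fact that neighboring experts share most of their
training data, and so may have similar losses. The conclusion of \cite{SJKC} asks
whether variation of losses across the ensemble can take the place of the count.
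We answer this for sliding windows, measuring variation along the order of the
experts. Suppose that the losses of experts at most $r$ epochs apart never differ
by more than $\omega(r)$. We show that the minimax regret is, up to universal
constants,
\begin{equation}
\sqrt{nq}\;\Bigg(\sum_{j=0}^{\lceil\log_2 q\rceil}
\bigg(\frac{\omega(2^j)}{2^{j/2}}\bigg)^{4/3}\Bigg)^{3/4}.
\label{eqn:main}
\end{equation}
For arbitrary bounded losses this is $n/\sqrt\tau$, with no logarithm. For
$\omega(r)=(r/q)^\beta$ with $\beta>1/2$ it is $\sqrt n$, the order needed for just
two fixed experts, even if a new expert arrives on every round. At $\beta=1/2$ it
is $\sqrt n(\ln q)^{3/4}$.

The exponent $4/3$ arises because the scales compete with one another. A window
profits from fluctuations of the losses at a given scale by speeding up and
slowing down. Since it cannot move backwards, its changes of speed at all scales
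must share one budget. Bounds based on covering numbers miss this, and lead to
the exponent $1$ instead.

\S \ref{sec:setting} defines the problem. \S \ref{sec:describing} proves the
approximation result behind both upper bounds, which follow in \S\S
\ref{sec:adaptive}--\ref{sec:efficient}. \S \ref{sec:lower} gives the matching
lower bound. \S \ref{sec:example} evaluates Eq.\ \ref{eqn:main} in examples, and
\S \ref{sec:discussion} discusses earlier work, including the matching problems
from which several of our techniques come.

\section{Setting and Notation}
\label{sec:setting}

Fix integers $q\ge2$ and $\tau\ge1$, and put $n=q\tau$ and
$J=\lceil\log_2q\rceil$. At round $t$ the available experts are $1,\dots,q_t$,
where $q_t=\lceil t/\tau\rceil$.\footnote{This differs by one round from the
formula $1+\lfloor t/\tau\rfloor$ in \cite{SJKC}, and gives every epoch length
$\tau$.} The forecaster chooses a probability vector $p_t$ on these experts, sees
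their losses $\ell_t(i)\in[0,1]$, and pays $\langle p_t,\ell_t\rangle$. For a
convex loss function this payment bounds the loss of the weighted-average
forecast, so our upper bounds apply to that forecast too.

A sequence of integers $s=(s_1,\dots,s_n)$ is \textbf{admissible} if
$1\le s_t\le q_t$ for all $t$. The regret against it is
\[
R(s)=\sum_{t=1}^n\big(\langle p_t,\ell_t\rangle-\ell_t(s_t)\big).
\]
Write $\W$ for the set of sliding windows, that is, of non-decreasing admissible
sequences. For $P\ge q$, write $\Seq_P$ for the admissible sequences with
$\sum_t|s_{t+1}-s_t|\le P$. Thus $\W\subseteq\Seq_q$. The distance between two
sequences is $d(v,v')=(n^{-1}\sum_t(v_t-v'_t)^2)^{1/2}$.

A \textbf{modulus} is a non-decreasing, subadditive function
$\omega:\{0,1,2,\dots\}\to[0,1]$ with $\omega(0)=0$. Every array of losses has an
\textbf{observed modulus},
\[
\widehat\omega(r)=\max\{|\ell_t(i)-\ell_t(i')|:\ t\le n,\ i,i'\le q_t,\
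|i-i'|\le r\}.
\]
We measure the size of a modulus by
\[
A(\omega)=\Big(\sum_{j=0}^Ja_j^{4/3}\Big)^{3/4},
\qquad a_j=2^{-j/2}\omega(2^j).
\]
The \textbf{minimax regret} $V(\omega)$ is the infimum over forecasters of the
supremum of $\max_{s\in\W}R(s)$ over arrays with $\widehat\omega\le\omega$.

The letters $c$ and $C$ denote positive universal constants which may change from
line to line, and $\asymp$ means equality up to such constants. For an interval
$I$, the \textbf{tent} $\Lambda_I$ is $1$ at the midpoint of $I$, is $0$ at the
endpoints and outside $I$, and is linear on each half.

\subsection{Three standard tools}

\paragraph{The square function inequality} \cite{Burkholder} If $D_0,\dots,D_{K-1}$
are martingale differences and $S=(\sum_lD_l^2)^{1/2}$, then
$x\,\Prob(S>x)\le C\,\E|\sum_lD_l|$ for all $x>0$.

\paragraph{The minimax theorem} \cite{Fan} Let $F$ be a compact convex subset of a
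Hausdorff topological vector space, and let $M$ be a convex set. If a real payoff
on $F\times M$ is affine in each argument and continuous in the first, then
$\min_F\sup_M=\sup_M\min_F$.

\paragraph{The Sudakov--Fernique inequality} \cite[Theorem 2.2.3]{AT} If Gaussian
vectors $Y$ and $Y'$ have the same mean vector, and
$\E(Y_i-Y_{i'})^2\le\E(Y'_i-Y'_{i'})^2$ for all $i,i'$, then
$\E\max_iY_i\le\E\max_iY'_i$.

\section{Regret against Sliding Windows}

\subsection{Describing a Sequence at All Scales}
\label{sec:describing}

Describing a member of $\Seq_P$ to accuracy $2^j\le q$ takes $O(P/2^j)$ bits. The
first lemma says that no single sequence needs that many at more than a few
scales: the fractions of this allowance which it uses are square-summable. Here
and in Lemma \ref{lem:chain}, the index $j$ may be negative.

\begin{lemma}
\label{lem:nets}
There are sets $\Net_{j,k}$ of admissible sequences, for integers $j\le J$ and
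$k\ge0$, with $\ln|\Net_{j,k}|\le C2^k$ and the following property. For every
$P\ge q$ and $s\in\Seq_P$ there are integers $0\le k_J\le k_{J-1}\le\cdots$ and
sequences $s^{(j)}\in\Net_{j,k_j}$ such that
\begin{equation}
d(s,s^{(j)})\le C2^j\quad\mbox{for all }j\le J,
\qquad\qquad
\sum_{j\le J}4^{j+k_j}\le CP^2.
\label{eqn:nets}
\end{equation}
\end{lemma}

\paragraph{Proof} Let $N=2^K$ satisfy $n<N\le2n$. Extend $s$ by zero to
$\{0,\dots,N\}$ and interpolate linearly. The resulting function $f$ has total
variation at most $1+P+q\le3P$. It has a unique expansion
$f=\sum_Ic_I\Lambda_I$, where $I$ runs over the dyadic subintervals of $[0,N]$ at
levels $l=0,\dots,K-1$. Level $l$ consists of $2^l$ intervals of length $N2^{-l}$.

\emph{Sizes of the levels.} Put $\rho=9/10$ and
\[
u_l=2^l\Big(2^{-l}\sum_{I\text{ at level }l}|c_I|^\rho\Big)^{1/\rho}.
\]
Under the uniform distribution on $[0,N]$, the functions
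$D_l=\sum_{I\text{ at level }l}c_I\Lambda_I'$ are martingale differences with sum
$f'$, and $\|D_l\|_\rho=2u_l/N$. Since $\rho<1$, integrating the square function
inequality gives $\|S\|_\rho\le C\,\E|f'|\le CP/N$. The reverse Minkowski
inequality in $L^{\rho/2}$ gives $\sum_l\|D_l\|_\rho^2\le\|S\|_\rho^2$. Hence
$\sum_lu_l^2\le CP^2$.

\emph{Choice of $k_j$.} For all integers $k\ge0$ let
\[
\bar u_k=\max_lu_l2^{-|k-l|/4},\qquad e_k=2^{-k}\bar u_k.
\]
Then $\sum_k\bar u_k^2\le CP^2$ and $2^{3/4}\le e_k/e_{k+1}\le2^{5/4}$. Let $k_j$ be
the least $k\ge0$ with $e_k\le2^j$. These integers are ordered as required. If
$k_j=k\ge1$, then $e_k\le2^j<2^{5/4}e_k$. So at most two values of $j$ share this
$k$, and for each of them $2^{j+k}\le2^{5/4}\bar u_k$. The terms with $k_j=0$
contribute at most $\sum_{j\le J}4^j\le Cq^2$. This proves the second part of Eq.\
\ref{eqn:nets}.

\emph{Rounding.} Fix $j$ and write $k=k_j$. At level $l=k+h$, use the step
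$\Delta_h=2^{j+h/2}$, and round each $c_I/\Delta_h$ towards zero to an integer
$z_I$. Because $2^{-l}u_l\le2^{j-h+|h|/4}$,
\begin{equation}
2^{-l}\sum_{I\text{ at level }l}|z_I|^\rho
\le2^{-l}\sum_{I\text{ at level }l}|c_I/\Delta_h|^\rho
\le\gamma_h:=2^{\rho(-3h/2+|h|/4)}.
\label{eqn:integers}
\end{equation}
For $h>0$ we have $\gamma_h=2^{-9h/8}$, and for $h\le0$ we have
$1\le\gamma_h\le4^{|h|}$.

The squared rounding error in $c_I$ is at most
$\Delta_h^2\min(1,|c_I/\Delta_h|^\rho)$. Its mean over the level is therefore at
most $4^j2^h\min(1,\gamma_h)\le4^j2^{-|h|/8}$. Tents at one level do not overlap,
and $N\le2n$. By the triangle inequality, the rounded expansion, restricted to
$\{1,\dots,n\}$, lies within distance $\sqrt2\sum_h2^{j-|h|/16}\le C2^j$ of $s$.

\emph{Counting.} For any $\lambda>0$, the number of $z\in\mathbb Z^M$ with
$\sum_i|z_i|^\rho\le M\gamma$ is at most
\[
e^{\lambda M\gamma}\Big(\sum_{x\in\mathbb Z}e^{-\lambda|x|^\rho}\Big)^M.
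\]
If $\gamma\ge1$, take $\lambda=1/\gamma$, so that the sum is at most
$C\gamma^{1/\rho}$. If $\gamma<1$, take $\lambda=1+\ln(1/\gamma)$, so that it is at
most $1+C\gamma$. In both cases the logarithm of the count is at most
$CM\min(1,\gamma)(1+|\ln\gamma|)$. Thus the logarithm of the number of integer
arrays $(z_I)$ obeying the outer inequality of Eq.\ \ref{eqn:integers} at every
level is at most
\[
C2^k\sum_{h\in\mathbb Z}(1+|h|)2^{-|h|/8}\le C2^k.
\]
Form the expansion corresponding to each such array, and replace it by a nearest
admissible sequence. This defines $\Net_{j,k}$ without reference to $s$. Since $s$
is admissible, the replacement at most doubles the distance to $s$. $\Box$

\medskip

The next lemma turns these descriptions into a maximal inequality. The scale
factors $\alpha_j$ are allowed to be random, which is what will let a forecaster
adapt to an unknown modulus.

\begin{lemma}
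\label{lem:chain}
Let $X_v$ be mean-zero random variables indexed by the admissible sequences. Let
$\alpha_j\ge0$, $j\le J$, be random variables which always satisfy
$\sum_j\alpha_j^{4/3}\le B^{4/3}$, for a constant $B$. Suppose that for all
$j,v,v'$ and $x>0$,
\begin{equation}
\Prob\Big(|X_v-X_{v'}|>x\,\alpha_j\sqrt{n2^j}\,\big(1+2^{-j}d(v,v')\big)\Big)
\le2(J-j+1)e^{-x^2/8}.
\label{eqn:increments}
\end{equation}
Then $\E\max_{s\in\Seq_P}X_s\le CB\sqrt{nP}$ for every $P\ge q$.
\end{lemma}

\paragraph{Proof} Let $\mathbf 1=(1,\dots,1)$, and put
$\Net_{J+1,k}=\{\mathbf 1\}$. A \emph{link of type} $(j,k)$ is a pair $(v,v')$ with
$v\in\Net_{j,k}$ and $v'\in\Net_{j+1,k'}$ for some $k'\le k$. There are at most
$\exp(C2^k)$ of them. Let $\Xi$ be the least non-negative number such that every
link, of every type $(j,k)$, satisfies
\[
|X_v-X_{v'}|\le\Xi\,\sqrt{2^k+J-j}\;\alpha_j\sqrt{n2^j}\,\big(1+2^{-j}d(v,v')\big).
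\]
By a union bound,
\[
\Prob(\Xi>x)\le\sum_{j\le J}\sum_{k\ge0}2(J-j+1)
\exp\big(C2^k-x^2(2^k+J-j)/8\big).
\]
This is at most $Ce^{-x^2/16}$ once $x$ exceeds a universal constant. Hence
$\E\Xi\le C$.

Given $s\in\Seq_P$, take the sequences $s^{(j)}$ of Lemma \ref{lem:nets}, and put
$s^{(J+1)}=\mathbf 1$. The pair $(s^{(j)},s^{(j+1)})$ is a link of type $(j,k_j)$,
and its members are at distance at most $C2^j$. Distinct admissible sequences are
at distance at least $n^{-1/2}$, so $s^{(j)}=s$ for all sufficiently negative $j$.
Telescoping, and then applying H\"older's inequality with exponents $4/3$ and $4$,
\begin{align*}
X_s-X_{\mathbf 1}
&\le C\,\Xi\sqrt n\sum_{j\le J}\alpha_j\sqrt{2^j(2^{k_j}+J-j)}\\
&\le C\,\Xi\sqrt n\,B\Big(\sum_{j\le J}4^j(2^{k_j}+J-j)^2\Big)^{1/4}.
\end{align*}
The last sum is at most $CP^2+C4^J\le CP^2$, by Eq.\ \ref{eqn:nets}. Maximize over
$s$ and take expectations. $\Box$

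\subsection{A Regret Bound in Terms of the Observed Variation}
\label{sec:adaptive}

\begin{theorem}
\label{thm:adaptive}
For every $P\ge q$ there is a deterministic forecaster, depending only on $n$,
$\tau$ and $P$, such that for every array of losses and every $s\in\Seq_P$,
\[
R(s)\le C\,A(\widehat\omega)\sqrt{nP}.
\]
\end{theorem}

{\em Comment:} Taking $P=q$ covers all sliding windows. The forecaster is told
nothing about $\widehat\omega$.

\paragraph{Proof} First suppose we know a number $B>0$ with
$A(\widehat\omega)\le B$. We show that regret $CB\sqrt{nP}$ is attainable.

\emph{Reduction to a martingale} (after \cite{AABR}). The deterministic forecasters
form a product of simplices, one for each history, which is compact and convex. By
the minimax theorem, it suffices to achieve expected regret $CB\sqrt{nP}$ against
each finitely supported distribution on arrays with $A(\widehat\omega)\le B$. Fix
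one, and write $\E_{t-1}$ for expectation given the first $t-1$ rounds. Following
an available expert of least conditional expected loss gives
\begin{equation}
\E\max_{s\in\Seq_P}R(s)\le
\E\max_{s\in\Seq_P}\sum_t\big(\E_{t-1}g_t-g_t\big)(s_t),
\qquad g_t(i)=\ell_t(i)-\ell_t(1).
\label{eqn:dual}
\end{equation}
Subtracting $\ell_t(1)$ is harmless, since it changes the sum by a mean-zero term
which does not depend on $s$. Note that
$|g_t(i)|\le\widehat\omega(2^J)\le2^{J/2}B$.

\emph{Predictable scale factors.} Let $\widehat\omega_t$ be the observed modulus of
the first $t$ rounds, with $\widehat\omega_0=0$. For $0\le j\le J$, let
$\alpha_{j,t}$ be the least member of $\{B,B/2,\dots,B2^{j-J}\}$ which is at least
$2^{-j/2}\widehat\omega_t(2^j)$. For $j<0$, let
$\alpha_{j,t}=2^{j/2}\alpha_{0,t}$. These numbers are non-decreasing in $t$. Put
$\alpha_j=\alpha_{j,n}$. For $j\ge0$,
\[
\alpha_j\le2\cdot2^{-j/2}\widehat\omega(2^j)+B2^{j-J},
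\]
and it follows that $(\sum_{j\le J}\alpha_j^{4/3})^{3/4}\le CB$.

Call round $t$ a \emph{record} if $\alpha_{j,t}>\alpha_{j,t-1}$ for some $j$. There
are at most $J^2$ records. Let $\tilde g_t$ be zero on a record and $g_t$
otherwise, and put
\[
X_v=\sum_t\big(\E_{t-1}\tilde g_t-\tilde g_t\big)(v_t).
\]
Replacing $g_t$ by $\tilde g_t$ changes the right side of Eq.\ \ref{eqn:dual} by at
most
\[
2\,\E\sum_t\|g_t-\tilde g_t\|_\infty\le2J^22^{J/2}B\le CB\sqrt{nq},
\]
because $J^2\le C\sqrt q\le C\sqrt n$. By subadditivity of $\widehat\omega_t$, for
every $j\le J$,
\[
|\tilde g_t(i)-\tilde g_t(i')|\le\alpha_{j,t-1}2^{j/2}\big(1+2^{-j}|i-i'|\big).
\]
The right side is known before round $t$, so it also bounds the conditional mean
of the left side.

Fix $j,v,v'$, and fix one of the at most $J-j+1$ possible values $\alpha$ of
$\alpha_j$. Multiply the $t$th term of $X_v-X_{v'}$ by the indicator of
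$\{\alpha_{j,t-1}\le\alpha\}$. This does not change the sum on the event
$\{\alpha_j=\alpha\}$. The new terms are martingale differences, bounded by
$2\alpha2^{j/2}(1+2^{-j}|v_t-v'_t|)$. The squares of these bounds add up to at most
$4\alpha^2n2^j(1+2^{-j}d(v,v'))^2$. The Azuma--Hoeffding inequality and a union
bound over $\alpha$ now give Eq.\ \ref{eqn:increments}. Lemma \ref{lem:chain}
completes the case of known $B$.

\emph{Unknown $B$.} Let $B_t$ be $A(\widehat\omega_t)$ rounded up to the nearest
number $2^h$, $h\in\mathbb Z$, with $B_t=0$ if $A(\widehat\omega_t)=0$. At round
$t$, use the forecaster for the bound $B_{t-1}$, giving it zero losses for the
rounds before it came into use. If $B_{t-1}=0$, follow expert $1$.

The rounds with $B_{t-1}=B_t=B$ are consecutive. Padded with zeros, they form an
array which obeys the bound $B$, so they contribute at most $CB\sqrt{nP}$ to
$R(s)$. A round with $B_t>B_{t-1}$ contributes at most $2^{J/2}B_t$. The distinct
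values of $B_t$ add up to at most $4A(\widehat\omega)$, and the theorem follows.
$\Box$

\subsection{A Polynomial-Time Forecaster}
\label{sec:efficient}

Theorem \ref{thm:adaptive} does not supply an efficient algorithm. When a modulus
$\omega\ge\widehat\omega$ is known, we can get one by random playout \cite{RSS},
which replaces the unseen future with simulated noise. Our noise has one sinusoid
for each scale. Before play begins, draw independent standard Gaussians
$G_{j,t},G'_{j,t}$ and put
\[
Z_t(i)=\sqrt\pi\sum_{j=0}^J\omega(2^j)
\Big(G_{j,t}\cos\frac{\pi i}{2^j}+G'_{j,t}\sin\frac{\pi i}{2^j}\Big).
\]
At round $t$, give each expert $i\le q_t$ the score
\[
w_t(i)=\max_{s\in\W:\,s_t=i}
\Big\{-\sum_{u<t}\ell_u(s_u)+\sum_{u>t}Z_u(s_u)\Big\}.
\]
Then choose $p_t$, with a fixed rule for ties, to minimize
\begin{equation}
\max_{i\le q_t}\Big\{w_t(i)+\sum_{i'\le q_t}p_t(i')\,\omega(|i-i'|)\Big\}.
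\label{eqn:lp}
\end{equation}
The past and future parts of the score can be maximized separately, by dynamic
programs which keep running maxima over $i$. Given the noise, this takes $O(nq)$
operations over the whole run. Eq.\ \ref{eqn:lp} is a linear program in $q_t+1$
variables.

\begin{theorem}
\label{thm:efficient}
For every fixed array of losses with $\widehat\omega\le\omega$, this forecaster
satisfies
\[
\E\max_{s\in\W}R(s)\le C\,A(\omega)\sqrt{nq}.
\]
\end{theorem}

\paragraph{Proof} For $r=|i-i'|$ with $1\le r\le q$,
\begin{equation}
\E\big(Z_t(i)-Z_t(i')\big)^2
=4\pi\sum_{j=0}^J\omega(2^j)^2\sin^2\frac{\pi r}{2^{j+1}}
\ge2\pi\,\omega(r)^2,
\label{eqn:variogram}
\end{equation}
as one sees by keeping the term with $2^{j-1}<r\le2^j$.

\emph{One round.} Condition on $w=w_t$, which is independent of $Z_t$. We claim
that the minimum of Eq.\ \ref{eqn:lp} is at most $\E\max_i\{w(i)+Z_t(i)\}$. By the
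minimax theorem, that minimum equals $\min_{i'}\E[w(Y)+\omega(|Y-i'|)]$ for some
random expert $Y$. Write $Y=Q(U)$, where $Q$ is its quantile function and $U$ is
uniform on $(0,1)$. Put
\[
i_0=Q(1/2),\qquad\varepsilon=\sgn(U-1/2),\qquad
\varphi(i)=\sgn(i-i_0)\,\omega(|i-i_0|).
\]
Then $\varepsilon$ is a fair sign and $\omega(|Y-i_0|)=\varepsilon\varphi(Y)$. The
minimum is therefore at most
\[
\E\max_i\{w(i)+\varepsilon\varphi(i)\}
\le\E\max_i\{w(i)+\sqrt{\pi/2}\,G\varphi(i)\},
\]
where $G$ is a standard Gaussian, and we used Jensen's inequality with
$\E|G|=\sqrt{2/\pi}$. Monotonicity and subadditivity give
$|\varphi(i)-\varphi(i')|\le2\omega(|i-i'|)$. The claim now follows from Eq.\
\ref{eqn:variogram} and the Sudakov--Fernique inequality.

\emph{Summing over rounds.} Let
$\Phi_t=\max_{s\in\W}\{-\sum_{u\le t}\ell_u(s_u)+\sum_{u>t}Z_u(s_u)\}$, so that
\[
\Phi_t=\max_i\{w_t(i)-\ell_t(i)\},\qquad\Phi_{t-1}=\max_i\{w_t(i)+Z_t(i)\}.
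\]
Since $\widehat\omega\le\omega$, the quantity $\langle p_t,\ell_t\rangle+\Phi_t$ is
at most Eq.\ \ref{eqn:lp}. By the claim, its expectation is at most
$\E\Phi_{t-1}$. Telescoping gives
\[
\E\max_{s\in\W}R(s)\le\E\Phi_0=\E\max_{s\in\W}X_s,
\qquad X_v=\sum_tZ_t(v_t).
\]

\emph{The Gaussian maximum.} Write $d=d(v,v')$. By the equality in Eq.\
\ref{eqn:variogram}, the standard deviation of $X_v-X_{v'}$ is at most
\[
6\sqrt n\sum_{j'=0}^J\omega(2^{j'})\min(1,2^{-j'}d)
\le\alpha_j\sqrt{n2^j}\,(1+2^{-j}d),
\qquad\alpha_j=6\sum_{j'=0}^Ja_{j'}2^{-|j-j'|/2},
\]
for every $j\le J$. So Eq.\ \ref{eqn:increments} holds. Young's convolution
inequality gives $(\sum_j\alpha_j^{4/3})^{3/4}\le CA(\omega)$. Apply Lemma
\ref{lem:chain} with $P=q$. $\Box$

\subsection{The Lower Bound}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
For all $q\ge2$, $\tau\ge1$ and every modulus $\omega$, there is a distribution on
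arrays of losses with $\widehat\omega\le\omega$ under which every forecaster,
randomized or not, has
\[
\E\max_{s\in\W}R(s)\ge c\,A(\omega)\sqrt{nq}.
\]
\end{theorem}

{\em Comment:} The window will be built from coarse scales to fine ones, by adding
tents and stopping where the slope strays too far, as in \cite{AKT,Shor}. Random
phases make the choices at different scales exactly independent.

\paragraph{Proof} We may assume $\omega(1)>0$, since otherwise $\omega=0$. The
losses will be
\[
\ell_t(i)=\tfrac12-\tfrac18H_t(i),
\]
where the random functions $H_t$ are independent and $H_t$ has the same law as
$-H_t$. Every forecaster then has expected loss $n/2$. It suffices to choose, in
hindsight, a window $s$ with
\begin{equation}
\E\sum_tH_t(s_t)\ge c\,A(\omega)\sqrt{nq}.
\label{eqn:goal}
\end{equation}
By monotonicity and subadditivity,
\begin{equation}
2^{-1/2}\le a_{j+1}/a_j\le2^{1/2}.
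\label{eqn:slow}
\end{equation}

If $J\le10$, then $A(\omega)\sqrt q\le C\omega(1)$. Take $H_t(1)=0$ and
$H_t(i)=\omega(1)\varepsilon_t$ for $i\ge2$, with independent fair signs
$\varepsilon_t$. The better of staying with expert $1$ and moving to expert $2$ at
round $\tau+1$ gains $\omega(1)\,\E(\sum_{t>\tau}\varepsilon_t)_+\ge
c\,\omega(1)\sqrt n$. From now on assume $J\ge11$.

\emph{Choosing scales.} Let $\mathcal U=\{4,\dots,J-7\}$. By Eq.\ \ref{eqn:slow},
$\sum_{j\in\mathcal U}a_j^{4/3}\ge cA(\omega)^{4/3}$. Call $j\in\mathcal U$ a
\emph{peak} if $a_l\le a_j2^{|l-j|/4}$ for all $l\in\mathcal U$. Given
$l\in\mathcal U$, let $j$ maximize $a_j2^{-|l-j|/4}$ over $\mathcal U$. Then $j$ is a
peak, by the triangle inequality, and $a_l\le a_j2^{-|l-j|/4}$. Summing over $l$
shows that the peaks carry a constant fraction of $\sum_{\mathcal U}a_j^{4/3}$. So
do the peaks in some residue class modulo $4$. Call this last set $\mathcal U'$,
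and put
\[
B=\Big(\sum_{j\in\mathcal U'}a_j^{4/3}\Big)^{3/4}\ge cA(\omega),
\qquad b_j=(a_j/B)^{2/3},
\qquad\mbox{so that}\quad\sum_{j\in\mathcal U'}b_j^2=1.
\]
Let $T_j$ be the least power of two which is at least $16\tau2^j/b_j$, and let
$\mathcal G=\{j\in\mathcal U':T_j\le n\}$. If $j\in\mathcal U'\setminus\mathcal G$,
then $b_j<32\cdot2^j/q<2^{j-J+6}$. As $j\le J-7$, the squares of these numbers add
up to at most $1/3$. Hence
\begin{equation}
\sum_{j\in\mathcal G}b_j^2\ge2/3.
\label{eqn:mass}
\end{equation}
For $j<j'$ in $\mathcal G$ we have
\begin{equation}
T_{j'}\ge2T_j,\qquad
\omega(2^j)\le\tfrac12\omega(2^{j'}),\qquad
2^{-j'}\omega(2^{j'})\le\tfrac12\,2^{-j}\omega(2^j).
\label{eqn:separated}
\end{equation}
The first inequality holds because, by Eq.\ \ref{eqn:slow}, $2^j/b_j$ grows by a
factor of at least $2^{2(j'-j)/3}$ from $j$ to $j'$. The other two hold because $j$
and $j'$ are peaks and $j'-j\ge4$.

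\emph{The losses.} Let $N$ be the largest power of two not exceeding $n$. With
independent uniform phases $\theta_{j,t}\in[0,2\pi)$, put
\[
H_t(i)=\sum_{j\in\mathcal G}\omega(2^j)\sin\big(\theta_{j,t}+i/2^j\big)
\quad\mbox{for }t\le N,
\]
and $H_t=0$ for $t>N$. By Eq.\ \ref{eqn:separated}, $|H_t|\le2$, so the losses lie
in $[0,1]$. For integers $1\le r<2^j$, subadditivity gives
$r2^{-j}\omega(2^j)\le2\omega(r)$. Summing the two geometric series in Eq.\
\ref{eqn:separated},
\[
|H_t(i+r)-H_t(i)|
\le2\!\!\sum_{j\in\mathcal G:\,2^j\le r}\!\!\omega(2^j)
+r\!\!\sum_{j\in\mathcal G:\,2^j>r}\!\!2^{-j}\omega(2^j)
\le8\,\omega(r).
\]
Thus $\widehat\omega\le\omega$.

\emph{The window.} We build a piecewise linear function on $[0,N]$. Start with
$x\mapsto x/(2\tau)$, and go through $j\in\mathcal G$ in decreasing order. Let $f_j$
be the function just before scale $j$ is treated. Divide $(0,N]$ into blocks of
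length $T_j$. On each such block $I$, the function $f_j$ is linear, because all
earlier tents sit on dyadic blocks at least twice as long. Write its slope there
as $1/(2\tau)+\sigma_I$, and define
\[
\psi_{j,t}=\theta_{j,t}+f_j(t)/2^j\pmod{2\pi},\qquad
\xi_I=\sgn\sum_{t\in I}\cos\psi_{j,t},\qquad
\chi_I=\mathbf 1\{|\sigma_I|\le1/(4\tau)\}.
\]
Then add $\chi_I\xi_I2^j\Lambda_I$ to the function, for every block $I$. Let $f$ be
the function obtained after the last scale.

A tent added at scale $j$ changes the slope by
$2^{j+1}/T_j\le b_j/(8\tau)\le1/(8\tau)$. By induction, the slope always stays
within $3/(8\tau)$ of $1/(2\tau)$. So $f$ is increasing, and $0<f(t)\le t/\tau$ for
$1\le t\le N$. It follows that $s_t=\lceil f(\min(t,N))\rceil$ is a sliding window.

\emph{Independence.} The function $f_j$ depends only on the phases at larger
scales. Given those phases, the $\psi_{j,t}$ are independent and uniform. By
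induction, the whole array $(\psi_{j,t})$ is independent and uniform. Hence the
$\xi_I$, over all blocks and scales, are independent fair signs. The functions
$f_j$ and the window $s$ are determined by the family $\xi$ of these signs.

The number $\sigma_I$ is a sum of martingale differences, one for each larger scale
$j'$, bounded by $b_{j'}/(8\tau)$. So $\E\sigma_I^2\le1/(64\tau^2)$, and
Chebyshev's inequality gives
\begin{equation}
\Prob(\chi_I=1)\ge3/4.
\label{eqn:active}
\end{equation}
For $t$ in a block $I$ of scale $j$, symmetry and exchangeability give
\[
\E[\sin\psi_{j,t}\mid\xi]=0,\qquad
\E[\cos\psi_{j,t}\mid\xi]=\mu_j\xi_I,\qquad
\mu_j=\frac1{T_j}\,\E\Big|\sum_{u\in I}\cos\psi_{j,u}\Big|.
\]
The last sum has second moment $T_j/2$ and fourth moment at most $3(T_j/2)^2$. By
H\"older's inequality, $\mu_j\ge(6T_j)^{-1/2}$.

\emph{The gain.} Put $\delta_{j,t}=(s_t-f_j(t))/2^j$, which is a function of $\xi$.
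The addition formula for the sine yields
\[
\E\sin\big(\theta_{j,t}+s_t/2^j\big)
=\E\sin(\psi_{j,t}+\delta_{j,t})
=\mu_j\,\E[\xi_I\sin\delta_{j,t}].
\]
The tents at smaller scales have total height at most $2^j/15$, and rounding $f$ up
adds at most $1\le2^j/16$. So $|\delta_{j,t}-\chi_I\xi_I\Lambda_I(t)|\le0.13$. Since
$\sin x\ge0.84x$ on $[0,1]$,
\[
\xi_I\sin\delta_{j,t}\ge0.84\,\chi_I\Lambda_I(t)-0.13.
\]
The average of $\Lambda_I$ over the rounds in $I$ is $1/2$. By Eq.\
\ref{eqn:active}, the average of $\E[\xi_I\sin\delta_{j,t}]$ over these rounds is at
least $0.315-0.13>1/6$. Finally, $N>n/2$, $T_j<32\tau2^j/b_j$ and
$a_j=Bb_j^{3/2}$, so
\[
\E\sum_tH_t(s_t)
\ge\frac N6\sum_{j\in\mathcal G}\frac{\omega(2^j)}{\sqrt{6T_j}}
\ge\frac{cn}{\sqrt\tau}\sum_{j\in\mathcal G}a_j\sqrt{b_j}
=cB\sqrt{nq}\sum_{j\in\mathcal G}b_j^2.
\]
With Eq.\ \ref{eqn:mass}, this proves Eq.\ \ref{eqn:goal}. $\Box$

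\begin{corollary}
\label{cor:minimax}
For all $q\ge2$, $\tau\ge1$ and every modulus $\omega$,
\[
V(\omega)\asymp A(\omega)\sqrt{nq}.
\]
\end{corollary}

\paragraph{Proof} Combine Theorem \ref{thm:lower} with Theorem \ref{thm:adaptive}
at $P=q$, noting that $\widehat\omega\le\omega$ implies
$A(\widehat\omega)\le A(\omega)$. $\Box$

\medskip

{\em Remark 1:} The lower bound also holds for predicting a binary sequence under
absolute loss, even if the forecaster sees the experts' forecasts first and need
not average them. Let expert $i$ forecast $\frac12+\frac18H_t(i)$, and let the
outcome $y_t$ be an independent fair coin. Every forecast in $[0,1]$ has expected
loss $1/2$. The experts' losses are $\frac12-\frac18(2y_t-1)H_t(i)$, which have the
law used in the proof.

{\em Remark 2:} By Theorem \ref{thm:adaptive}, the order of the minimax regret is
unchanged if the comparison sequence may also move backwards, as long as its total
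movement is $O(q)$.

\section{Example: Power-Law Variation}
\label{sec:example}

With no assumption beyond bounded losses, $\omega(r)=1$ for $r\ge1$. Then
$A(\omega)\asymp1$, and
\[
V(\omega)\asymp n/\sqrt\tau.
\]
For sliding windows, therefore, the bound of \cite{SJKC} can be lowered by a factor
of order $\sqrt{\ln n}$, and no further. The regret per round can be made to vanish
exactly when $\tau\to\infty$, however slowly.

Now let $\omega(r)=\min\{1,(r/q)^\beta\}$, with $0<\beta\le1$. The oldest and
youngest experts may still differ by a constant, but experts of similar age have
similar losses. Here $a_j\asymp q^{-1/2}(2^j/q)^{\beta-1/2}$, so, with constants
depending only on $\beta$,
\[
V(\omega)\asymp
\begin{cases}
\sqrt n\;q^{1/2-\beta},&\beta<1/2,\\
\sqrt n\,(\ln q)^{3/4},&\beta=1/2,\\
\sqrt n,&\beta>1/2.
\end{cases}
\]
All three are $o(n)$ at every epoch length, including $\tau=1$. The critical
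exponent is a natural one for fitted models, since dropping $r$ epochs of
independent noise changes a sum over the training window by an amount of order
$\sqrt r$. This is motivation only; we do not claim that any particular family of
models obeys the bound on every round.

The boundary can be located more finely. Let $w:[0,\infty)\to[0,1]$ be concave and
non-decreasing, with $w(0)=0$, and let $\omega(r)=w(r/q)$. Since
$w(x)\le w(2x)\le2w(x)$, the dyadic sum in Corollary \ref{cor:minimax} is
comparable to an integral:
\[
V(\omega)\asymp\sqrt n\,
\bigg(\int_{1/q}^1\frac{w(x)^{4/3}}{x^{5/3}}\,dx\bigg)^{3/4}.
\]
So regret $O(\sqrt n)$ is attainable uniformly in the size of the ensemble if and
only if
\begin{equation}
\int_0^1w(x)^{4/3}x^{-5/3}\,dx<\infty.
\label{eqn:test}
\end{equation}
If $w(x)$ behaves like $\sqrt x/\ln^\gamma(1/x)$ near zero, this holds exactly when
$\gamma>3/4$. The usual entropy integral is $\int_0^1w(x)x^{-3/2}\,dx$, which
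converges only when $\gamma>1$.

\section{Discussion}
\label{sec:discussion}

\subsection{Related Work}

The growing ensemble, and the question about variation, come from \cite{SJKC}. That
paper points to Hazan and Kale \cite{HK}, whose variation is taken over time; ours
is taken across the experts. Mourtada and Maillard \cite{MM} give parameter-free
algorithms for growing ensembles under exp-concave losses, with a logarithmic cost
for each switch. For bounded losses, Pasteris et al.\ \cite{PHMH} remove the cost of
locating the switches, and their bound is optimal when the comparison expert may
be chosen freely on each segment. Applied to sliding windows it gives
$O(n\sqrt{(\ln q)/\tau})$. Exponential weighting \cite{CBL} of the at most
$\binom{n+q-1}{q-1}$ windows gives $O(n\sqrt{\ln(e\tau)/\tau})$. None of these
bounds uses the similarity of neighboring experts.

Similarity between actions is commonly exploited by chaining with covering numbers
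\cite{CGGG}. Here that approach leads to $\sum_ja_j$ in place of $A(\omega)$. Block,
Dagan and Rakhlin \cite{BDR} bring the finer method of majorizing measures to
online learning in general. Random playout is due, in the form we use, to Rakhlin,
Shamir and Sridharan \cite{RSS}. The first example in \S \ref{sec:example} could
also be obtained by combining their method with classical last-passage estimates
\cite{GW}; it is the interaction of many scales that calls for the present
argument. Regret bounds in terms of the distance moved by the comparison sequence
are familiar for convex Lipschitz losses \cite{Zinkevich}. Theorem
\ref{thm:adaptive} gives a bound of that form on a line without convexity, whenever
Eq.\ \ref{eqn:test} holds.

The factor $(\ln q)^{3/4}$ is known from the matching problems of Shor \cite{Shor}
and Leighton and Shor \cite{LS}, and from the random field Ising model \cite{DW}.
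Those results concern curves in a homogeneous random environment in the plane, and
correspond to our case $\beta=1/2$. Talagrand \cite{Talagrand} derives the upper
bound from his ellipsoid theorem, which yields the square-summability in Lemma
\ref{lem:nets} for Lipschitz functions. We need it in mean square for sequences
that can jump, and this is the reason for using the square function with an
exponent below one. Rounding with a step that depends on the level is a standard
device for Besov balls \cite{BM}. The tents and the stopping rule in Theorem
\ref{thm:lower} follow \cite{AKT,Shor}. What is new, to our knowledge, is the
characterization for an arbitrary modulus, together with forecasters which attain
it on individual sequences.

\subsection{Conclusion}

Against sliding windows, the variation of losses across a growing ensemble
determines the minimax regret up to a constant, through Eq.\ \ref{eqn:main}. It
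removes the count of experts altogether precisely when Eq.\ \ref{eqn:test} holds.
In that case shortening the epochs increases the regret by at most a constant
factor, and the main reason to keep them long is the cost of fitting models.

Some questions remain. The adaptive forecaster of Theorem \ref{thm:adaptive} comes
from a minimax argument, while the efficient one of Theorem \ref{thm:efficient} must
be given the modulus, and we do not know a forecaster with both advantages. The
experts in our lower bound are arbitrary, as they are in the guarantee of
\cite{SJKC}, so a specific family such as autoregressions may allow smaller regret.
Finally, the observed modulus is a maximum over rounds, and it would be useful to
replace it with an average.

\end{document}
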